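\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\lt}{\mathsf{l}}
\newcommand{\ff}{\mathfrak{f}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title[Finite RSB is not optimal on random regular graphs]{Finite replica symmetry breaking is never optimal on random regular graphs in a uniform window below the critical temperature}
\author{Claude}
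\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $\pm1$ Ising spin glass in zero field on a random regular graph of connectivity $c$. Concetti showed that his full replica symmetry breaking (full--RSB) functional is at least as good as every M\'ezard--Parisi bound with finitely many steps. We prove that the improvement is strict in a window of inverse temperatures whose width does not depend on $c$. There is an absolute constant $\varepsilon_0>0$ such that, for every $c\ge3$, odd or even, and $\beta_c<\beta\le\beta_c+\varepsilon_0$, each additional step strictly lowers the optimal bound. Hence no finite--RSB bound equals the free energy in this window. For large $c$ the window contains all temperatures between an absolute constant and the critical temperature, which is of order $\sqrt c$. Lower temperatures are not treated.
\end{abstract}
\maketitle

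\section{Introduction}

Parisi's solution of the Sherrington--Kirkpatrick (SK) model is the limit of a non-increasing sequence of bounds, indexed by the number $K$ of steps of replica symmetry breaking (RSB). Talagrand proved that the limit is the free energy \cite{Tal}. Whether infinitely many steps are really needed is a separate question. It was answered affirmatively by Auffinger, Chen and Zeng at zero temperature \cite{ACZ}, by Zhou just below the critical temperature \cite{Zhou}, and by Lopatto in the whole low temperature phase \cite{Lop}. These proofs rely on the Parisi PDE.

On sparse graphs the corresponding hierarchy is due to M\'ezard and Parisi \cite{MP}. It gives upper bounds on the free energy \cite{FL,PT,LO}, and on Poisson graphs their infimum was recently shown to be exact \cite{OAI,Pan}. For random regular graphs, Concetti \cite{Con18,Con25} placed all levels of the hierarchy inside one full--RSB functional on Wiener space. He records as open the question of whether some finite level is already exact \cite[Section 1]{Con25}. Physicists expect that none is \cite{Tho,Mot,Par}. For the related antiferromagnet, the onset of symmetry breaking is located in \cite{CLMS}, and finite--RSB bounds are optimized numerically in \cite{Har}.

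We answer the question for every connectivity, in a window below the critical temperature. Let $\mathcal G$ be a random $c$--regular graph on $N$ vertices, $c\ge3$, with independent Rademacher couplings $J_{ij}$, and let
\[
f:=\limsup_{N\to\infty}\frac1N\E\log\sum_{\sigma\in\{-1,1\}^N}\exp\Big(\beta\sum_{ij\in\mathcal G}J_{ij}\sigma_i\sigma_j\Big).
\]
Put $d:=c-1$ and $\theta:=\tanh\beta$, and define $\beta_c$ by $d\tanh^2\beta_c=1$.

We recall the $K$--RSB bound. A \emph{$K$--step trial} $\zeta$ is a standard probability space with $\sigma$--algebras $\F_0\subseteq\dots\subseteq\F_K$ and an $\F_K$--measurable \emph{cavity magnetization} $m\in[-1,1]$. Write $\E_l:=\E[\,\cdot\,|\F_l]$. Given $0=x_0\le x_1\le\dots\le x_K\le1$ and a bounded $\F_K$--measurable $\Psi$, set
\begin{equation}\label{eq:Phi}
\Phi_K(\Psi):=\Psi,\qquad \Phi_{l-1}(\Psi):=\frac1{x_l}\log\E_{l-1}e^{x_l\Phi_l(\Psi)},\qquad \Phi(\Psi):=\E\,\Phi_0(\Psi).
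\end{equation}
A step with $x_l=0$ is read as a conditional expectation. Independent trials are placed on the product space with the product filtration. Let
\[
z_n(m_1,\dots,m_n):=\frac12\sum_{\tau=\pm1}\prod_{i=1}^n(1+\theta\tau m_i).
\]
With $m_1,\dots,m_c$ taken from independent copies of $\zeta$, define
\begin{equation}\label{eq:B}
\B(\zeta,x):=\E_J\Big[\Phi\big(\log z_c(J_1m_1,\dots,J_cm_c)\big)-\frac c2\,\Phi\big(\log(1+\theta J_1m_1m_2)\big)\Big],
\end{equation}
\[
B_K:=\inf_{\zeta,x}\B(\zeta,x),\qquad \Pp_K:=\log2+\frac c2\log\cosh\beta+B_K .
\]
The case $K=0$ is the replica symmetric bound.

The functionals in \cite{Con25} contain two vertex terms, so $\Pp_K$ is one half of the infimum of the $K$--RSB functional defined there. Let $\Pp_\infty$ be one half of the infimum of the full--RSB functional. The interpolation bound \cite{LO} and \cite[Theorem 1.3]{Con25} give, for every $K$,
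\begin{equation}\label{eq:known}
f\le\Pp_K,\qquad \Pp_\infty\le\Pp_K .
\end{equation}
Our main result shows that the sequence $(\Pp_K)$ never stalls.

\begin{theorem}\label{th:main}
There is an absolute constant $\varepsilon_0>0$ such that, for every $c\ge3$ and every $\beta\in(\beta_c,\beta_c+\varepsilon_0]$,
\[
\Pp_0>\Pp_1>\Pp_2>\cdots .
\]
\end{theorem}

Applying \eqref{eq:known} with $K+1$ steps gives the following.

\begin{corollary}
For $c$ and $\beta$ as in Theorem~\ref{th:main}, both inequalities in \eqref{eq:known} are strict for every $K$.
\end{corollary}

The left end of the window is sharp, since all the $\Pp_K$ coincide for $\beta\le\beta_c$ (Lemma~\ref{lem:cavity}). Because $\beta_c\sim c^{-1/2}$, for large $c$ the window contains the whole range $\beta=O(c^{-1/2})$, $\beta>\beta_c$, that corresponds to the SK spin glass phase, and it reaches inverse temperatures of order one. We do not compute $\varepsilon_0$, and we give no lower bound on the size of $\Pp_K-\Pp_{K+1}$.

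The proof splits the last step of a $K$--RSB minimizer in two. Each cavity magnetization is revealed at the first new step with probability $s$, and at the second otherwise. If $\Pp_{K+1}=\Pp_K$, a certain polynomial $g(s)$ lies below its mean at both ends of $[0,1]$. Reflection positivity at a vertex shows that
\[
g(s)=\int\big(sa+(1-s)b\big)^{c-2}\,\nu(da,db)
\]
for a positive measure $\nu$ on $[-1,1]^2$. For even $c$ this makes $g$ convex. The main difficulty is odd $c\ge5$, where one edge is left over by the reflection and $g$ is only a difference of two convex functions. We show that the second one is negligible. The estimates must be uniform in $K$, in $c$, and in the size of the last step, which may be arbitrarily small.

Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:min} collects properties of finite--RSB minimizers. Section~\ref{sec:split} derives the conditions on $g$. Section~\ref{sec:nu} constructs and estimates $\nu$. Theorem~\ref{th:main} is proved in Section~\ref{sec:proof}.

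\section{Main notation and definitions}\label{sec:not}

The maps $\Phi_l$ are additive on sums of functions of independent trials. Since $0\le x_l\le1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E_l\Psi\le\Phi_l(\Psi)\le\log\E_le^{\Psi}.
\end{equation}
In particular $|\Phi_l(\Psi)|\le C\,\E_l|\Psi|$, with $C$ depending only on an upper bound for $\|\Psi\|_\infty$.

Let $G$ be bounded and $Y_l:=\Phi_l(G)$. The \emph{tilt by $G$} is the probability measure with density
\begin{equation}\label{eq:tilt}
D:=\exp\sum_{l=1}^Kx_l(Y_l-Y_{l-1})=\Theta\,e^{x_KG},\qquad
\Theta:=\exp\Big(-\sum_{l=0}^{K-1}(x_{l+1}-x_l)Y_l\Big).
\end{equation}
This is the discrete form of the Dol\'eans-Dade exponential of \cite{Con25}. The tilt does not change the law on $\F_0$. By backward induction, the recursion \eqref{eq:Phi} under the tilted measure is
\begin{equation}\label{eq:tiltid}
\Phi_l^G(\Psi)=\Phi_l(G+\Psi)-\Phi_l(G).
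\end{equation}
Hence tilting by $G$ and then by $G'$ is tilting by $G+G'$, and tilts factor over products. Also, the derivative of $\Phi$ at $G$ in the direction $\Psi$ is $\E[D\Psi]$.

A trial is \emph{symmetric} if some measure preserving involution preserves every $\F_l$ and maps $m$ to $-m$. Multiplying $m$ by an independent $\F_0$--measurable sign does not change \eqref{eq:B}. From now on all trials are symmetric, and we drop the couplings. Convex combinations of trials are formed with an $\F_0$--measurable coin.

The value of $\B$ depends only on $x$ and on the law of the tower of conditional distributions of $m$. These range over a compact set on which $\B$ is continuous, so $B_K$ is attained.

For independent trials $\zeta_1,\dots,\zeta_n$, put $u_i:=\artanh(\theta m_i)$. Then $|u_i|\le\beta$ and
\begin{equation}\label{eq:zcosh}
z_n=\frac{\cosh(u_1+\dots+u_n)}{\cosh u_1\cdots\cosh u_n}.
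\end{equation}
Let $\V(\zeta_1,\dots,\zeta_n):=\Phi(\log z_n)$. Let $T(\zeta_1,\dots,\zeta_n)$ be the product trial, tilted by $\log z_n$, with magnetization $\tanh\sum u_i$. The \emph{cavity map} is $T\zeta:=T(\zeta,\dots,\zeta)$, with $d$ arguments. When $\vartheta\|m\|_\infty\|m'\|_\infty<1$, set
\[
\langle\zeta,\zeta'\rangle_\vartheta:=-\Phi\big(\log(1-\vartheta mm')\big)=-\Phi\big(\log(1+\vartheta mm')\big),
\qquad \|\zeta\|_\vartheta^2:=\langle\zeta,\zeta\rangle_\vartheta .
\]
The index is omitted when $\vartheta=\theta$. These objects are affine in each trial, and we extend them multilinearly to formal linear combinations.

For two lists of trials $\boldsymbol\zeta$ and $\boldsymbol\zeta'$, the addition formula for $\cosh$ and \eqref{eq:tiltid} give
\begin{equation}\label{eq:reflect}
\V(\boldsymbol\zeta,\boldsymbol\zeta')=\V(\boldsymbol\zeta)+\V(\boldsymbol\zeta')-\langle T(\boldsymbol\zeta),T(\boldsymbol\zeta')\rangle_1,
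\qquad
\V(\boldsymbol\zeta,\zeta')=\V(\boldsymbol\zeta)-\langle T(\boldsymbol\zeta),\zeta'\rangle .
\end{equation}
We have $\B(\zeta,x)=\V(\zeta,\dots,\zeta)+\frac c2\|\zeta\|^2$, so the second identity yields
\begin{equation}\label{eq:firstvar}
\frac{d}{d\eta}\B\big(\zeta+\eta(\zeta'-\zeta),x\big)\Big|_{\eta=0}=-c\,\langle T\zeta-\zeta,\zeta'-\zeta\rangle .
\end{equation}

Finally, let $K\ge1$. We write $\E^\circ$ for the expectation after tilting a trial by $-\log\cosh u$. Let $u'$ be a copy of $u$, conditionally independent of it given $\F_{K-1}$ under this measure. When $m$ is not $\F_{K-1}$--measurable, define
\begin{equation}\label{eq:rho}
\Delta:=\frac12\E^\circ(u-u')^2>0,\qquad
\varrho:=\max\Big\{\E^\circ|u|,\ \max_{0\le l\le K}\frac{\E^\circ\big[(u-u')^2\,\E^\circ_l|u|\big]}{2\Delta}\Big\}.
\end{equation}
Thus $\Delta$ is the size of the last step, and $\varrho$ measures the size of the field $u$, also where that step is active. Clearly $\varrho\le\beta$.

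\section{Properties of the finite--RSB minimizers}\label{sec:min}

Call a minimizer for $B_K$ \emph{reduced} if $K=0$, or if $0<x_1<\dots<x_K<1$ and $m$ is not $\F_{K-1}$--measurable. If $B_K<B_{K-1}$, every minimizer is reduced. Indeed, a step with $x_l=x_{l-1}$ can be merged with the previous one. If $x_K=1$, or if $m$ is $\F_{K-1}$--measurable, we can replace $m$ by $\E_{K-1}m$ and delete the last step, because $z_c$ and $1+\theta m_1m_2$ are affine in each variable.

The main result of this section is the following.

\begin{proposition}\label{prop:small}
For every $\varrho_0>0$ there is $\varepsilon_0>0$ with the following property. If $c\ge3$ and $\beta_c<\beta\le\beta_c+\varepsilon_0$, then $\beta\le1$, and every reduced minimizer with $K\ge1$ has $\varrho\le\varrho_0$.
\end{proposition}

We begin with the positivity that underlies the interpolation bounds \cite{FL,PT}. The \emph{tree products} of level $K$ are the powers $m^n$, $n\ge1$. Those of level $l<K$ are the finite nonempty products of variables $\E_l\ff$, where $\ff$ is a tree product of level $l+1$. We regard them as formal expressions, write $|\ff|$ for the degree in $m$, and write $\ff'$ for the same expression in a second trial.

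\begin{lemma}\label{lem:kernel}
Let $K=0$ or $x_1>0$. For each $l$ there are coefficients $\gamma_\ff\ge0$, indexed by the tree products of level $l$ and depending only on $x$, such that
\[
-\Phi_l\big(\log(1-\vartheta mm')\big)=\sum_\ff\gamma_\ff\,\vartheta^{|\ff|}\,\ff\,\ff' .
\]
The series converges absolutely, and all $\gamma_\ff$ are positive if $0<x_1<\dots<x_K<1$. In particular, taking $l=0$, the form $\langle\zeta,\zeta'\rangle_\vartheta=\sum\gamma_\ff\vartheta^{|\ff|}\E\ff\,\E\ff'$ is positive semidefinite.
\end{lemma}

\begin{proof}
The case $l=K$ is the series of the logarithm. Put $A_l:=1-e^{x_l\Phi_l}$. Then $A_K=1-(1-\vartheta mm')^{x_K}$ and, for $l<K$,
\[
A_l=1-(1-\E_lA_{l+1})^{x_l/x_{l+1}},\qquad -\Phi_l=-x_{l+1}^{-1}\log(1-\E_lA_{l+1}).
\]
For $0<r<1$, the functions $1-(1-y)^r$ and $-\log(1-y)$ have positive Taylor coefficients in every positive degree. Moreover $\E_l[\ff\ff']=\E_l\ff\,\E_l\ff'$. The expansion follows by backward induction. It is dominated by the same expansion for the constant magnetizations $\|m\|_\infty$ and $\|m'\|_\infty$.
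\end{proof}

\begin{lemma}\label{lem:cavity}
A reduced minimizer $\zeta$ satisfies $\|T\zeta-\zeta\|=0$, and every tree product has the same mean in $\zeta$ and in $T\zeta$. Moreover $q:=\E m^2$ satisfies
\begin{equation}\label{eq:q}
1-q\ge(1-\theta^2q)^d .
\end{equation}
Consequently $B_K=0$ for all $K$ when $\beta\le\beta_c$.
\end{lemma}

\begin{proof}
Taking $\zeta'=T\zeta$ in \eqref{eq:firstvar} gives $\|T\zeta-\zeta\|=0$. Lemma~\ref{lem:kernel} gives the equality of means at level $0$. A tree product of any level has the same mean as one of level $0$.

Let $q_n$ be the second moment of the magnetization $y$ of $T(\zeta,\dots,\zeta)$ with $n$ arguments, so that $q_0=0$ and $q_d=q$. Adding one argument, with $y'=\theta m_{n+1}$, tilts the product measure by $\log(1+yy')$. The new magnetization $\hat y$ satisfies $1-\hat y^2=(1-y^2)(1-y'^2)(1+yy')^{-2}$.

Let $D_\pm$ and $Y_l^\pm$ correspond to the tilts by $\log(1\pm yy')$. By symmetry,
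\[
1-q_{n+1}=\E\Big[(1-y^2)(1-y'^2)\,\frac{W_++W_-}2\Big],\qquad W_\pm:=\frac{D_\pm}{(1\pm yy')^2}.
\]
By \eqref{eq:jensen}, $Y_l^++Y_l^-\le\log\big(1-(\E_l[yy'])^2\big)\le0$. Then \eqref{eq:tilt} gives $W_+W_-\ge1$, so $W_++W_-\ge2$. Hence $1-q_{n+1}\ge(1-q_n)(1-\theta^2q)$, which proves \eqref{eq:q}.

If $d\theta^2\le1$, then \eqref{eq:q} and strict convexity force $q=0$. Every $B_K$ is the value of a reduced minimizer with at most $K$ steps, so $B_K=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Assume $\varrho_0\le1$. If $\beta_c\le\varrho_0/2$, any $\varepsilon_0\le\varrho_0/2$ works, because $\varrho\le\beta$. Only finitely many $c$ remain, and for all of them $\beta_c\le\artanh2^{-1/2}<1$. It therefore suffices to fix $c$ and show that $\varrho\to0$ as $\beta\downarrow\beta_c$, uniformly over reduced minimizers. In this proof $C$ may depend on $c$. By \eqref{eq:q}, $q\to0$ uniformly.

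Fix $l$. Let $m'$ be a conditionally independent copy of $m$ given $\F_{K-1}$. Let $m''$ be a copy of $m$ that is conditionally independent of $(m,m')$ given $\F_l$ if $l<K$, and let $m''=m$ if $l=K$. Put
\[
I:=\E(m-m')^2,\qquad I':=\E\big[(m-m')^2m''^2\big].
\]
The quantity $I'$ is a linear combination of means of tree products, so it can be computed in $T\zeta$.

In $T\zeta$, the three copies $\hat m,\hat m',\hat m''$ are functions of $d$ triples $(m_i,m_i',m_i'')$. Their joint law has density
\[
D^*=D\cdot\frac{D'}{\E_{K-1}D}\cdot\frac{D''}{\E_lD}
\]
with respect to independent triples. Here $D,D',D''$ are the densities \eqref{eq:tilt} of the tilt by $\log z_d$ in the three copies.

If $m_j=0$ for all $j\ne i$, then $z_d=1$ and $\hat m=\theta m_i$. In particular $|\log z_d|\le C\sum_{j\ne i}|m_j|$. Let $Z_i$ be the sum, over $j\ne i$ and over the three copies, of
\[
|m_j|+\E_{K-1}|m_j|+\E_l|m_j|+\sum_{k<K}(x_{k+1}-x_k)\E_k|m_j| .
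\]
Then $Z_i\le C$, $\E Z_i\le C\sqrt q$, and $Z_i$ is independent of the $i$th triple. By \eqref{eq:jensen}, \eqref{eq:tilt} and the smoothness of $\hat m$ as a function of $(m_1,\dots,m_d)$, for every $i$,
\[
D^*\le1+CZ_i,\qquad|\hat m''|\le\theta|m_i''|+CZ_i,\qquad
|\hat m-\hat m'|\le\sum_j(\theta+CZ_j)|m_j-m_j'| .
\]

Insert these bounds in $I'=\E[D^*(\hat m-\hat m')^2\hat m''^2]$ and expand the square. Each diagonal term is at most $\theta^4I'+C\sqrt q\,I$. In the off-diagonal terms use $\hat m''^2\le C\sum_km_k''^2$, together with
\[
\E|m-m'|\le\sqrt I,\qquad \E\big[|m-m'|\,m''^2\big]\le\sqrt{Iq}.
\]
Each of these terms is at most $C\sqrt q\,I$. Thus $I'\le d\theta^4I'+C\sqrt q\,I$. Since $d\theta^4\to1/d\le1/2$, we obtain $I'\le C\sqrt q\,I$.

The map $m\mapsto u$ is bi-Lipschitz. The tilt by $-\log\cosh u$ changes the law of the triple by a density that is bounded above and below. By the Cauchy--Schwarz inequality, $\varrho\le C\big(\sqrt q+\max_l\sqrt{I'/I}\big)\le Cq^{1/4}$.
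\end{proof}

We also need the instability of the replica symmetric solution, predicted in \cite{Tho}.

\begin{lemma}\label{lem:RS}
If $\beta>\beta_c$, then $B_1<B_0$.
\end{lemma}

\begin{proof}
The trial $m=\pm\eta$ has value $\frac c4\theta^2(1-d\theta^2)\eta^4+O(\eta^6)$, which is negative for small $\eta$. So a minimizer for $B_0$ has $m\not\equiv0$. By Lemma~\ref{lem:cavity}, $m$ has the law of $\tanh(u_1+\dots+u_d)$.

Regard this $m$ as a one-step trial with trivial $\F_0$. Put $\Psi_v:=\log z_c$ and $\Psi_e:=\log(1+\theta m_1m_2)$. The value of the trial is
\[
B_0+\frac{x_1}2\Big(\Var\Psi_v-\frac c2\Var\Psi_e\Big)+O(x_1^2).
\]
Let $b_j$ and $e_j$ be the variances of one component of order $j$ in the Hoeffding decompositions of $\Psi_v$ and $\Psi_e$. We have $\Psi_v=\log z_d(m_2,\dots,m_c)+\log(1+\theta m_1\hat m)$, where $\hat m$ is independent of $m_1$ and has the law of $m$. Comparing the components that involve $m_1$ gives $b_1=e_1$ and $\sum_{j\ge2}\binom{c-1}{j-1}b_j=e_2$. Therefore
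\[
\Var\Psi_v-\frac c2\Var\Psi_e=\sum_{j\ge2}\binom cj\Big(1-\frac j2\Big)b_j .
\]

It remains to show that $b_j>0$ for some $j\ge3$. Otherwise all third mixed differences of $\log\cosh\sum u_i$ vanish on the support of the $u_i$. Let $r>0$ belong to this support. If $c\ge4$, let $u_1,u_2,u_3$ range over $\{\pm r\}$ and set the other fields equal to $r$. If $c=3$, the cavity equation shows that $0$ is in the support, and we let $u_1,u_2\in\{\pm r\}$ and $u_3\in\{0,r\}$.

In both cases the mixed difference is a positive multiple of $\int(\log\cosh)'''(y+w)p(w)\,dw$, where $y>0$ and $p$ is a symmetric unimodal density. This integral is negative, because $(\log\cosh)'''$ is odd and is negative on $(0,\infty)$. This is a contradiction.
\end{proof}

\section{Splitting the last step}\label{sec:split}

In this section and the next we assume
\begin{equation}\label{eq:H}
K\ge1,\qquad B_{K-1}>B_K=B_{K+1}.
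\end{equation}
We fix a minimizer $\zeta$ for $B_K$, which is necessarily reduced, and from now on write $x:=x_K$.

Define two $(K+1)$--step trials with the same magnetization as $\zeta$. The \emph{early} trial $\ee$ has filtration $(\F_0,\dots,\F_{K-1},\F_K,\F_K)$. The \emph{late} trial $\lt$ has filtration $(\F_0,\dots,\F_{K-1},\F_{K-1},\F_K)$. We use the parameters $(x_1,\dots,x_{K-1},x,x+t)$ for small $t\ge0$, and mark the dependence on $t$ by a subscript where needed. All the functionals below are smooth in $t$. At $t=0$ the last two steps merge, and the labels early and late have no effect.

We identify $\ee^i\lt^j$ with a list of $i$ early and $j$ late trials, and extend $\V_t$ and $T_t$ linearly to polynomials in $\ee,\lt$. Set
\[
S:=-\partial_t\V_t\big|_{t=0},\qquad\delta:=\ee-\lt,\qquad\chi_s:=s\ee+(1-s)\lt,
\]
\[
g(s):=S(\delta^2\chi_s^{c-2}),\qquad\bar g:=\int_0^1g(s)\,ds .
\]

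\begin{proposition}\label{prop:split}
Under \eqref{eq:H} the following statements hold.
\begin{enumerate}
\item $S(\delta^2R^2)\ge0$ for every real polynomial $R$ in $\ee,\lt$.
\item $g(0)\le\bar g$ and $g(1)\le\bar g$.
\item If $c=3$, then $S(\delta^4)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The coefficients of $\delta R$ sum to zero. Hence \eqref{eq:reflect} and Lemma~\ref{lem:kernel} give
\begin{equation}\label{eq:square}
-\V_t(\delta^2R^2)=\|T_t(\delta R)\|_{1}^2\ge0 .
\end{equation}
The left side vanishes at $t=0$, so its derivative there is non-negative.

(2) Let $p_t(s)$ be the value of $\B$ at the trial $\chi_s$, and let $\dot p:=\partial_tp_t|_{t=0}$. These are polynomials in $s$. Since $p_t\ge B_{K+1}=B_K=p_0$ on $[0,1]$, we have $\dot p\ge0$ on $[0,1]$.

When all trials are early, every quantity reduces to the $K$--step one with the original parameters. When all are late, it reduces to the $K$--step one with $x_K$ replaced by $x+t$, which makes sense for both signs of $t$. Minimality therefore gives $\dot p(0)=\dot p(1)=0$.

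For the same reason, Lemma~\ref{lem:cavity} gives
\begin{equation}\label{eq:ends}
\|T_t\ee-\ee\|=0,\qquad\|T_t\lt-\lt\|=O(t).
\end{equation}
Indeed, the square of the second norm is smooth, is non-negative for both signs of $t$, and vanishes at $t=0$. Also $\|\delta\|^2=O(t)$. By \eqref{eq:firstvar} and the Cauchy--Schwarz inequality, $p_t'(1)=0$ and $p_t'(0)=O(t^{3/2})$. Hence $\dot p'(0)=\dot p'(1)=0$.

The edge term is quadratic in $s$, so $\dot p''+cd\,g$ is constant. Since $\int_0^1\dot p''=0$, we have $\dot p''=cd(\bar g-g)$. Finally, a non-negative polynomial on $[0,1]$ with double zeros at $0$ and $1$ has non-negative second derivative at both points.

(3) For $c=3$ the function $g$ is affine, so it is constant by (2). Thus $\dot p\equiv0$. Put $\xi:=\chi_{1/2}$ and consider the polynomial
\[
\eta\longmapsto\B\big(\xi+\eta(T_t\xi-\xi)\big)-B_K ,
\]
which is non-negative on $[0,1]$. At $t=0$ it vanishes identically. Indeed, by \eqref{eq:reflect} and Lemma~\ref{lem:cavity}, replacing one argument $\zeta$ by $T\zeta$ changes neither the vertex term nor the edge term. So its coefficients are $O(t)$.

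Its constant term is $O(t^2)$, and its linear coefficient is $-3\|T_t\xi-\xi\|^2$. Taking $\eta=\sqrt t$ gives $\|T_t\xi-\xi\|^2=O(t^{3/2})$. Since $T_t(\delta^2)=2(T_t\ee+T_t\lt-2T_t\xi)$, we deduce from \eqref{eq:ends} that $\|T_t(\delta^2)\|_\theta^2=O(t^{3/2})$.

The magnetizations in $T_t(\delta^2)$ are bounded by $\tanh2\beta<1$. So for some $\vartheta>1$ the quantity $\|T_t(\delta^2)\|_\vartheta^2$ is finite, and it is $O(t)$. By Lemma~\ref{lem:kernel} it is a power series in $\vartheta$ with non-negative coefficients. H\"older's inequality then gives $\|T_t(\delta^2)\|_1^2=o(t)$, and \eqref{eq:square} completes the proof.
\end{proof}

\section{The spectral measure of the last step}\label{sec:nu}

In this section $\beta\le1$. The constants $C$, and those implied by $O(\cdot)$, are absolute. In particular they do not depend on $c$, on $K$, or on the number of trials involved. A \emph{background} is a convex combination of monomials $\ee^i\lt^j$. We identify $\ee,\lt$ with the coordinates $a,b$ of $\R^2$.

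\begin{proposition}\label{prop:nu}
There is an absolute constant $\varrho_1>0$ such that, if $\varrho\le\varrho_1$, the following holds. There is a finite positive measure $\nu$ on $[-1,1]^2$ with $S(\delta^2R)=\int R\,d\nu$ for every polynomial $R$. Every background $R$ satisfies $\int R\,d\nu>0$ and
\begin{align}
\int(1-a)R\,d\nu,\ \int(1-b)R\,d\nu&\le C\varrho\int R\,d\nu,\label{eq:I}\\
\int(a-b)^4R\,d\nu&\le C\Delta^4\int R\,d\nu.\label{eq:II}
\end{align}
Moreover, for every even $j\ge0$,
\begin{equation}\label{eq:III}
\int(a-b)^2a^j\,d\nu\ge\frac{\Delta^2}{20}\int a^j\,d\nu .
\end{equation}
\end{proposition}

The proof is at the end of the section. We first write $S$ explicitly.

Take $n$ copies of $\zeta$, of which those in a set $A$ are early. Let $\mathcal H_A$ be generated by $\F_{K-1}$ and the early copies, and let $Y_A:=x^{-1}\log\E[z_n^x|\mathcal H_A]$. Differentiating \eqref{eq:Phi} gives
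\[
-\partial_t\V_t|_{t=0}=x^{-1}\,\widetilde\E\,[Y_A-\log z_n].
\]
Here $\widetilde\E$ refers to the tilt by $\log z_n$, which does not depend on $A$. By \eqref{eq:zcosh}, this is also the tilt by $\log\cosh h$, $h:=\sum u_i$, of the product of the measures $\E^\circ$. Let $\Theta$ be the corresponding factor in \eqref{eq:tilt}, and put $F_A:=\E^\circ[\cosh^xh|\mathcal H_A]$. Then
\[
xY_A=\log F_A-x\sum_{i\in A}\log\cosh u_i+\sum_{i\notin A}\log\E_{K-1}\cosh^{-x}u_i .
\]
Each term of the two sums depends on the label of only one copy, so it disappears in a mixed difference of order $k\ge2$. Hence, for a monomial $R$,
\begin{equation}\label{eq:S}
S(\delta^kR)=\frac1{x^2}\sum_{A\subseteq\{1,\dots,k\}}(-1)^{k-|A|}\,\E^\circ\big[\Theta\,F_A\log F_A\big].
\end{equation}
In \eqref{eq:S} the set $A$ records the labels of $k$ \emph{marked} copies, and the labels of the other copies are fixed by $R$.

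Let $y$ and $Z$ be the sums of the early and of the late fields of $R$. Define the $\F_{K-1}$--measurable random function
\[
\phi(w):=x^{-1}\log\E^\circ_{K-1}\cosh^x(w+Z).
\]
Let $\Theta_R$ and $\widetilde\E_R$ be the analogues of $\Theta$ and $\widetilde\E$ without the marked copies. On functions of $\F_{K-1}$ and $y$ we have $\widetilde\E_R[\,\cdot\,]=\E^\circ[\Theta_Re^{x\phi(y)}\,\cdot\,]$. Our errors will be measured against
\[
\W(R):=\widetilde\E_R\big[\phi''(y)^2\big],
\]
which can be very small when $c$ is large.

\begin{lemma}\label{lem:phi}
We have $|\phi'|\le1$, $0<\phi''\le2$, and $|\phi^{(j)}|\le C_j\phi''$ for $j\ge3$, with absolute constants $C_j$.
\end{lemma}

\begin{proof}
Let $\ell:=\log\cosh$, evaluated at $w+Z$, and let $\langle\cdot\rangle$ be the average over $Z$ with weight $e^{x\ell}$. Then $\phi'=\langle\ell'\rangle$ and $\phi''=\langle\ell''\rangle+x\Var(\ell')$.

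In general $\phi^{(j)}$ is a finite sum of terms $x^{r-1}\kappa(\ell^{(j_1)},\dots,\ell^{(j_r)})$, where $\kappa$ denotes a joint cumulant and $\sum j_i=j$. All derivatives of $\ell$ are bounded, and $|\ell^{(i)}|\le C_i\ell''$ for $i\ge2$. So a term with some $j_i\ge2$ is at most a constant times $\langle\ell''\rangle$. The remaining term is at most a constant times $x\Var(\ell')$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\phi$ be a deterministic function satisfying the bounds of Lemma~\ref{lem:phi}, and let $k\in\{2,4,6\}$. Let $u_1,\dots,u_k\in[-1,1]$ be independent, with independent copies $u_i'$. Put
\[
v_i:=\Var u_i,\qquad\hat v_i:=\E\big[(u_i-u_i')^2(|u_i|+\E|u_i|)\big],\qquad
F_A:=\E\big[e^{x\phi(y+\sum u_i)}\,\big|\,u_i,\ i\in A\big].
\]
Then, with $\phi$ and its derivatives evaluated at $y$,
\[
\frac1{x^2}\sum_A(-1)^{k-|A|}\E[F_A\log F_A]
=e^{x\phi}\Big(Q_k\prod_iv_i+O\Big(\phi''^2\sum_i\hat v_i\prod_{j\ne i}v_j\Big)\Big).
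\]
The coefficient $Q_k$ does not depend on the laws of the $u_i$, and $|Q_k|\le C\phi''^2$. Moreover
\begin{equation}\label{eq:Q}
2Q_2=\phi''^2,\qquad2Q_4=\phi''''^2-12x\,\phi''\phi'''^2+6x^2\phi''^4 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: removing the linear part.} Write $\phi(y+w)=\phi(y)+\phi'(y)w+\psi(w)$ and $\varphi:=e^{x\psi}$. By Lemma~\ref{lem:phi}, $\phi''(y+w)\le e^{C|w|}\phi''(y)$. So on $[-k,k]$ the function $\varphi$ is bounded above and below, and its derivatives of orders $1,\dots,2k$ are $O(x\phi''(y))$.

Let $\pi_i$ be the law of $u_i$ reweighted by $e^{x\phi'(y)u_i}$. Let $\varphi_A$ be the conditional mean of $\varphi(\sum u_i)$ given $(u_i)_{i\in A}$ under $\bigotimes\pi_i$. Up to terms that depend on at most one label,
\[
\E[F_A\log F_A]=e^{x\phi(y)}\prod_i\E e^{x\phi'(y)u_i}\cdot\E_\pi[\varphi_A\log\varphi_A].
\]
The product is $1+O(\sum\E|u_i|)$, and $v_i\E|u_i|\le\hat v_i\le4v_i$. The reweighting changes $v_i$ by $O(\hat v_i)$, and changes $\hat v_i$ by a bounded factor. It therefore suffices to expand the alternating sum of $\E_\pi[\varphi_A\log\varphi_A]$. In the rest of the proof $u_i$ has law $\pi_i$.

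\emph{Step 2: Taylor's formula.} Let $\eta(z):=z\log z$, and for $\mathbf r\in[0,1]^k$ put
\[
X_{\mathbf r}:=\int\varphi\Big(\sum_iw_i\Big)\prod_i\big((1-r_i)\pi_i+r_i\delta_{u_i}\big)(dw_i),
\]
where $\delta_{u_i}$ is the point mass at $u_i$. The derivative in $r_i$ at $r_i=0$ has mean zero in $u_i$. Hence the alternating sum equals
\[
\int_{[0,1]^k}\prod_i(1-r_i)\;\E\big[\partial_{r_1}^2\cdots\partial_{r_k}^2\,\eta(X_{\mathbf r})\big]\,d\mathbf r .
\]
Since $X_{\mathbf r}$ is affine in each $r_i$, every term of the chain rule contains at least two differentiated factors $X_{\mathbf r}$. A derivative in $r_i$ acts on a function $\Gamma$ of $w_i$ by
\[
\int\Gamma\,d(\delta_{u_i}-\pi_i)=\E_{u_i'}\Big[(u_i-u_i')\int_0^1\Gamma'\big(u_i'+\tau(u_i-u_i')\big)\,d\tau\Big].
\]

Use independent copies $u_i'$ and $u_i''$ for the two derivatives in $r_i$. The alternating sum becomes
\[
\E\Big[\,\Xi\,\prod_i(u_i-u_i')(u_i-u_i'')\Big].
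\]
Here $\Xi$ is a finite sum of averages of products. Each product consists of a derivative of $\eta$ at $X_{\mathbf r}$ and at least two derivatives of $\varphi$ of positive order.

Let $\Xi_0$ be obtained by replacing every argument of $\varphi$ and of its derivatives by $0$. Then $\Xi_0$ does not depend on the laws, $\Xi_0=O(x^2\phi''^2)$, and
\[
|\Xi-\Xi_0|\le Cx^2\phi''^2\sum_i\big(|u_i|+|u_i'|+|u_i''|+\E|u_i|\big).
\]
We have $\E(u_i-u_i')(u_i-u_i'')=v_i$ and $2|u_i-u_i'||u_i-u_i''|\le(u_i-u_i')^2+(u_i-u_i'')^2$. The expansion follows, with $Q_k=\Xi_0/x^2$.

\emph{Step 3: the coefficient.} We compute $Q_k$ with centered Gaussian variables of variance $\tau\to0$. The expansion of Step 2 remains valid to leading order, since all the functions involved grow at most exponentially. The computation is the usual one for the Parisi PDE, see for example \cite{AC}.

Let $\psi_r$ solve $\partial_r\psi_r+\frac12(\psi_r''+x\psi_r'^2)=0$ with $\psi_{k\tau}=\psi$, and let $W$ be a Brownian motion. Then $x^{-2}\E[\varphi_A\log\varphi_A]=H(|A|\tau)$, where $H(r):=x^{-1}\E[(e^{x\psi_r}\psi_r)(W_r)]$. By It\^o's formula,
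\[
\frac d{dr}\E\big[(e^{x\psi_r}\Gamma_r)(W_r)\big]=\E\big[(e^{x\psi_r}\mathcal D\Gamma_r)(W_r)\big],\qquad
\mathcal D:=\partial_r+\tfrac12\partial_w^2+x\psi_r'\,\partial_w .
\]
Differentiating the equation gives
\[
\mathcal D\psi=\tfrac x2\psi'^2,\qquad\mathcal D\psi'=0,\qquad\mathcal D\psi''=-x\psi''^2,\qquad\mathcal D\psi'''=-3x\psi''\psi''' .
\]
Thus $2Q_k=\mathcal D^{k-1}(\psi'^2)$ at $w=0$. The product rule gives $\mathcal D(\psi'^2)=\psi''^2$, then $\mathcal D(\psi''^2)=\psi'''^2-2x\psi''^3$, and one more application gives \eqref{eq:Q}.
\end{proof}

\begin{lemma}\label{lem:global}
For every monomial $R$ and $k\in\{2,4,6\}$,
\begin{equation}\label{eq:global}
S(\delta^kR)=\Delta^k\Big(\widetilde\E_R\,Q_k+O\big(\varrho\,\W(R)\big)\Big).
\end{equation}
Moreover, $\W(\ee R)$ and $\W(\lt R)$ are both $(1+O(\varrho))\W(R)$.
\end{lemma}

\begin{proof}
Adding the marked copies changes $\log\cosh h$ by at most $\sum_{i\le k}|u_i|\le k$. By \eqref{eq:tiltid} and \eqref{eq:jensen}, it changes each $Y_l$ by $O(\sum_{i\le k}\E_l^\circ|u_i|)$. Hence
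\begin{equation}\label{eq:Theta}
\Theta=\Theta_R\exp O\Big(\sum_{i\le k}U_i\Big),\qquad U_i:=\sum_{l<K}(x_{l+1}-x_l)\E^\circ_l|u_i|\le1 .
\end{equation}

Apply Lemma~\ref{lem:local} in \eqref{eq:S}, conditionally on $\F_{K-1}$ and $y$. The variables $v_i,\hat v_i,U_i$ depend only on the $i$th marked copy. They are therefore independent of the other marked copies and of $(\Theta_R,\phi,y)$. By \eqref{eq:rho},
\[
\E^\circ v_i=\Delta,\qquad\E^\circ\hat v_i\le4\varrho\Delta,\qquad\E^\circ[v_iU_i]\le\varrho\Delta .
\]
This proves \eqref{eq:global}.

Now add one copy, with field $u$, to $R$. The factor $\Theta_R$ changes as in \eqref{eq:Theta}. If the copy is early, $e^{x\phi(y)}\phi''(y)^2$ is multiplied by $e^{O(|u|)}$.

If the copy is late, $\phi$ is replaced by $\phi_*(w)=x^{-1}\log\E^\circ_{K-1}e^{x\phi(w+u)}$. Then $\phi_*-\phi=O(\E^\circ_{K-1}|u|)$. Averaging over $u$ with weight $e^{x\phi(y+u)}$, and using Lemma~\ref{lem:phi},
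\[
\phi_*''(y)=\langle\phi''(y+u)\rangle+x\Var\big(\phi'(y+u)\big)=\phi''(y)\big(1+O(\E^\circ_{K-1}|u|)\big).
\]
In both cases the relative error is bounded by a function of the new copy alone, whose mean is $O(\E^\circ|u|)=O(\varrho)$.
\end{proof}

The function $Q_4$ can take negative values. The next lemma shows that its mean is positive when the background consists of two identical early halves.

\begin{lemma}\label{lem:fourier}
If $R=\ee^j$ with $j$ even, then $\widetilde\E_R[2Q_4]\ge\frac1{14}\W(R)$.
\end{lemma}

\begin{proof}
Here $\phi=\log\cosh$. We first claim that
\begin{equation}\label{eq:pd}
\E^\circ\big[\Theta_Re^{i\omega y}\big]\ge0\qquad\text{for all }\omega\in\R .
\end{equation}
This is trivial for $j=0$. Otherwise, by symmetry, we may write $y=h'-h''$, where $h'$ and $h''$ are independent sums of $j/2$ fields. We have $\cosh y=\cosh h'\cosh h''(1-\tanh h'\tanh h'')$. By \eqref{eq:tiltid} and Lemma~\ref{lem:kernel},
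\[
-\Phi_l(\log\cosh y)=-\Phi_l(\log\cosh h')-\Phi_l(\log\cosh h'')+\sum_\ff\gamma_\ff\,\ff'\ff'' ,
\]
where $\ff'$ and $\ff''$ are the same tree product, evaluated in the two tilted halves. Since $x_{l+1}\ge x_l$, expanding the exponential in \eqref{eq:tilt} writes $\Theta_R$ as a series of products $\Gamma'\Gamma''$ with non-negative coefficients. Here $\Gamma'$ and $\Gamma''$ are the same real function of the two halves. Each product contributes $|\E^\circ[\Gamma'e^{i\omega h'}]|^2$, which proves \eqref{eq:pd}.

Put $\sigma:=\sech^2y$. Then $\phi''=\sigma$, $\phi'''^2=4\sigma^2(1-\sigma)$ and $\phi''''=\sigma(4-6\sigma)$. With $p:=4-x$ and $\alpha:=36+48x+6x^2$, formula \eqref{eq:Q} gives
\[
\cosh^xy\cdot2Q_4=16\sech^py-48(1+x)\sech^{p+2}y+\alpha\sech^{p+4}y,\qquad\cosh^xy\cdot\phi''^2=\sech^py .
\]
The Fourier transform of $\sech^p$ is positive. The identity $(\sech^p)''=p^2\sech^p-p(p+1)\sech^{p+2}$ shows that raising $p$ by $2$ multiplies this transform by $(p^2+\omega^2)/(p(p+1))$.

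So the transform of $\cosh^x\cdot\,2Q_4$ is that of $\sech^p$ multiplied by
\[
\frac{\alpha\,\omega^4+(-144+384x-72x^3+12x^4)\,\omega^2+(4-x)(6-x)\Lambda}{(4-x)(5-x)(6-x)(7-x)},
\]
where, with $r:=1-x$,
\[
\Lambda=6-20r+52r^2+36r^3+6r^4\ge4 .
\]
If $x\ge\frac12$, the coefficient of $\omega^2$ is positive, and the numerator is at least $15\cdot4=60$. If $x\le\frac12$, then $\Lambda\ge13$, and the numerator is at least $36\omega^4-144\omega^2+19\cdot13\ge103$. The denominator is at most $840$, so the ratio is at least $1/14$. Fourier inversion and \eqref{eq:pd} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nu}]
By \eqref{eq:global} and \eqref{eq:Q}, every monomial $R$ satisfies
\begin{equation}\label{eq:two}
S(\delta^2R)=\big(\tfrac12+O(\varrho)\big)\Delta^2\,\W(R),\qquad0<\W(R)\le4 .
\end{equation}
The linear functional $R\mapsto S(\delta^2R)$ is thus bounded on monomials. By Proposition~\ref{prop:split}(1), it is non-negative on squares. Every functional on $\R[a,b]$ with these two properties is integration against a finite positive measure on $[-1,1]^2$. This is the representation theorem for bounded positive definite functions on the semigroup $\mathbb N_0^2$ \cite[Theorem 4.2.8]{BCR}.

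By linearity, it suffices to check the remaining claims for monomials. For small $\varrho$, positivity follows from \eqref{eq:two}. Inequality \eqref{eq:I} follows from \eqref{eq:two} and the last statement of Lemma~\ref{lem:global}. Inequality \eqref{eq:II} follows from \eqref{eq:two} and \eqref{eq:global} with $k=6$.

Finally, \eqref{eq:global} with $k=4$ and Lemma~\ref{lem:fourier} give $S(\delta^4\ee^j)\ge(\frac1{28}-C\varrho)\Delta^4\W(\ee^j)$ for even $j$. Together with \eqref{eq:two}, this yields \eqref{eq:III} for small $\varrho$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Let $\varrho_0\le\varrho_1$ be a sufficiently small absolute constant, and take $\varepsilon_0$ from Proposition~\ref{prop:small}. Suppose that $B_K=B_{K+1}$ for some $K$, and take the smallest such $K$. By Lemma~\ref{lem:RS}, $K\ge1$, so \eqref{eq:H} holds. Propositions~\ref{prop:split} and~\ref{prop:nu} apply, with $\varrho\le\varrho_0$.

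If $c=3$, then \eqref{eq:III} with $j=0$ gives $S(\delta^4)>0$. This contradicts Proposition~\ref{prop:split}(3).

Let $c\ge4$ and $n:=c-2$. Let $j\ge0$ be the even number among $n-2$ and $n-3$. We have $\chi_s=sa+(1-s)b$ and $g(s)=\int\chi_s^n\,d\nu>0$. Put
\[
M(s):=\int\chi_s^j\,d\nu,\qquad
g_-(s):=\begin{cases}\int_{\{\chi_s<0\}}|\chi_s|^n\,d\nu,&n\text{ odd},\\0,&n\text{ even},\end{cases}
\qquad g_+:=g+g_- .
\]
The functions $M$, $g_+$ and $g_-$ are convex and non-negative, and $g_+\le M$. For a function $\Gamma\in C^2[0,1]$, define
\[
\mathcal T(\Gamma):=\frac{\Gamma(0)+\Gamma(1)}2-\int_0^1\Gamma(s)\,ds=\int_0^1\frac{s(1-s)}2\,\Gamma''(s)\,ds .
\]
Proposition~\ref{prop:split}(2) gives $\mathcal T(g)\le0$, that is,
\begin{equation}\label{eq:T}
\mathcal T(g_+)\le\mathcal T(g_-).
\end{equation}
We bound both sides in terms of $\lambda:=n\Delta>0$.

\medskip\noindent\textbf{Step 1: the upper bound for $\mathcal T(g_-)$.}
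On $[-1,1]$ we have $1-\chi^{n-j}\le3(1-\chi)$. By \eqref{eq:I}, $g\ge(1-C\varrho)M\ge M/2$. Since $M$ is convex and $g(0),g(1)\le\bar g$, it follows that $M\le2\bar g$ on $[0,1]$. Using \eqref{eq:I} again,
\begin{equation}\label{eq:neg}
g_-(s)\le\int_{\{\chi_s<0\}}\chi_s^j\,d\nu\le\int(1-\chi_s)\chi_s^j\,d\nu\le C\varrho\,\bar g .
\end{equation}
The Cauchy--Schwarz inequality, \eqref{eq:II} and \eqref{eq:neg} give
\[
g_-''(s)\le n^2\int_{\{\chi_s<0\}}(a-b)^2\chi_s^j\,d\nu\le C\sqrt\varrho\,\lambda^2\,\bar g .
\]
The two expressions for $\mathcal T$ now yield
\begin{equation}\label{eq:upper}
\mathcal T(g_-)\le C\sqrt\varrho\,\min(1,\lambda^2)\,\bar g .
\end{equation}

\medskip\noindent\textbf{Step 2: the lower bound for $\mathcal T(g_+)$.}
By convexity, $2\bar g\le g_+(0)+g_+(1)$. By \eqref{eq:neg}, $g_+(0)\le(1+C\varrho)\bar g$. Hence $M(1)\ge g_+(1)\ge\bar g/2$.

Consider the probability measure $\nu_1:=a^j\nu/M(1)$ and the variable $X:=(a-b)^2/\Delta^2$. Inequalities \eqref{eq:III}, \eqref{eq:II} and \eqref{eq:I} give
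\[
\int X\,d\nu_1\ge\frac1{20},\qquad\int X^2\,d\nu_1\le C,\qquad\nu_1(a<1/2)\le C\varrho .
\]
By the Paley--Zygmund and Markov inequalities, there are absolute constants $\kappa,C_1>0$ such that, for small $\varrho$, the set
\[
E:=\{1/40\le X\le C_1^2,\ a\ge1/2\}
\]
satisfies $\nu_1(E)\ge\kappa$.

Let $s_0:=\min\{1/2,\,1/(4C_1\lambda)\}$. On $E$, for $1-s_0\le s\le1$, we have $|\chi_s-a|\le1/(4n)\le a/(2n)$. Hence $\chi_s>0$ and $\chi_s^{n-2}\ge a^{n-2}/2\ge a^j/4$. For these $s$,
\[
g_+''(s)\ge n(n-1)\int_E(a-b)^2\chi_s^{n-2}\,d\nu\ge\frac{\kappa}{320}\,\lambda^2M(1).
\]
Since $\int_{1-s_0}^1\frac{s(1-s)}2\,ds\ge s_0^2/8$, there is an absolute constant $\kappa'>0$ with
\begin{equation}\label{eq:lower}
\mathcal T(g_+)\ge\kappa'\min(1,\lambda^2)\,\bar g .
\end{equation}

\medskip
We have $\bar g>0$ and $\lambda>0$. So \eqref{eq:T}, \eqref{eq:upper} and \eqref{eq:lower} imply $\kappa'\le C\sqrt{\varrho_0}$, which is false for small $\varrho_0$. Hence $B_{K+1}<B_K$ for every $K\ge0$.\qed

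\end{document}
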